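\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Pd}{\mathbb{P}_d}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title[Degree-free Berry--Esseen for finite free convolution]
{A degree-free Berry--Esseen theorem for finite free convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the Berry--Esseen inequality for the finite free convolution of centered real-rooted polynomials holds, in the L\'evy distance and in every Wasserstein distance, with a constant independent of the degree $d$. The summands need not be equal. For $n$ equal summands, we show that the best constant in the L\'evy bound $C_d/\sqrt n$ of Arizmendi and Perales is asymptotic to $\sqrt d$.
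\end{abstract}
\maketitle

\section{Introduction}

The finite free additive convolution $\boxplus_d$ is an operation on polynomials of degree $d$ which preserves real-rootedness. It goes back to Walsh \cite{Wal}, and it owes its name to Marcus, Spielman and Srivastava \cite{MSS}, who identified it as the expected characteristic polynomial of a sum of randomly rotated matrices. As $d\to\infty$ it approximates free convolution \cite{AP18,Fuj,Mar}.

Its central limit theorem is due to Marcus \cite{Mar}. Write $D_\lambda p(x)=\lambda^dp(x/\lambda)$, and let $H_d$ be the monic Hermite polynomial for the weight $e^{-x^2/2}$. If the roots of a monic polynomial $p$ of degree $d\ge2$ are real, with mean $0$ and variance $(d-1)/d$, then
$$q_n:=D_{1/\sqrt n}(p^{\boxplus_d n})\longrightarrow h:=D_{1/\sqrt d}(H_d).$$
We call such a $p$ \emph{standardized}. In terms of finite free cumulants, the conditions on the mean and variance are $\kappa_1(p)=0$ and $\kappa_2(p)=1$.

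This paper concerns the speed of this convergence. Let $L$ denote the L\'evy distance between root distributions. Arizmendi and Perales \cite[Theorem 1.1 and Proposition 3.3]{AP23} proved that for standardized $p$,\footnote{Theorem 1.1 of \cite{AP23} is printed with $m_2=1$. The normalization used in its proof, and required for the limit to be $h$, is $\kappa_2=1$.}
\begin{equation}\label{old}
L(q_n,h)\le \frac{C_d}{\sqrt n}.
\end{equation}
Their constant grows quickly with $d$, which they point out as an obstacle to letting $d\to\infty$. Campbell \cite{Cam} suggested that this growth is an artifact of the proof.

For comparison, the classical Berry--Esseen theorem \cite{Ber,Es} bounds the Kolmogorov distance by an absolute constant times the sum of the third absolute moments of the normalized summands. Its Wasserstein versions are due to Rio \cite{Rio} and Bobkov \cite{Bob}. In free probability, the rate $n^{-1/2}$ for equal summands was found by Kargin \cite{Kar} and by Chistyakov and G\"otze \cite{CG08}, and the full third moment inequality was recently proved by Maejima and Sakuma \cite{MS}. We show that inequalities of the same form hold in every degree, with no dependence on $d$ in the constant and no additive error depending on $d$.

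Let $\Pd$ be the set of monic real-rooted polynomials of degree $d\geq2$. For $p\in\Pd$ with roots $\lambda_1(p)\ge\dots\ge\lambda_d(p)$, put
$$\beta_r(p)=\frac1d\sum_{i=1}^d|\lambda_i(p)|^r,\qquad \|p\|=\max_i|\lambda_i(p)|.$$
We consider $p_1,\dots,p_n\in\Pd$ such that
\begin{equation}\label{hyp}
\kappa_1(p_k)=0\quad(1\le k\le n),\qquad \sum_{k=1}^n\kappa_2(p_k)=1,
\end{equation}
and we set
$$q=p_1\boxplus_d\cdots\boxplus_d p_n,\qquad \Lambda_r=\sum_{k=1}^n\beta_r(p_k).$$
With $W_r$ denoting the Wasserstein distance of order $r$ (see Section \ref{sec:dist}), the main result is the following.

\begin{thm}\label{main}
There is an absolute constant $C$ such that for all $d\ge2$, all $n\ge1$, all $p_1,\dots,p_n\in\Pd$ satisfying \eqref{hyp} and all $1\le r<\infty$,
$$L(q,h)\le C\Lambda_3,\qquad W_r(q,h)\le C\Lambda_{r+2}^{1/r},\qquad W_\infty(q,h)\le C\max_k\|p_k\|.$$
In particular, for every standardized $p\in\Pd$,
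$$L(q_n,h)\le \frac{C\beta_3(p)}{\sqrt n},\qquad \max_i|\lambda_i(q_n)-\lambda_i(h)|\le\frac{C\|p\|}{\sqrt n}.$$
\end{thm}

When the summands are uniformly small we control each root and each gap, including those at the edges. We also obtain an Edgeworth correction; for expansions in the free case see \cite{CG13}. Write $h_i=\lambda_i(h)$.

\begin{thm}\label{local}
There are absolute constants $c,C>0$ with the following property. If $p_1,\dots,p_n\in\Pd$ satisfy \eqref{hyp} and $\max_k\|p_k\|\le c$, then the roots of $q$ are simple, and for all $i\ne l$,
$$|\lambda_i(q)-h_i|\le C\Lambda_3,\qquad \left|\frac{\lambda_i(q)-\lambda_l(q)}{h_i-h_l}-1\right|\le C\Lambda_3,$$
and
\begin{equation}\label{edge}
\left|\lambda_i(q)-h_i-\frac{\kappa_3(q)}{3}\Big(h_i^2-\frac{d-1}{d}\Big)\right|\le C\Lambda_4.
\end{equation}
\end{thm}

Finally, we find the growth of the best constant in \eqref{old}.

\begin{thm}\label{sharp}
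Let $C_d^*$ be the supremum of $\sqrt n\,L(q_n,h)$ over all $n\ge1$ and all standardized $p\in\Pd$. Then $\sqrt d/9\le C_d^*\le C\sqrt d$ for all $d\ge3$, with $C$ absolute, and
$$\lim_{d\to\infty}\frac{C_d^*}{\sqrt d}=1.$$
\end{thm}

As in \cite{AP23}, the main tool is the finite free cumulants of \cite{AP18}. The proof in \cite{AP23} passes from cumulants to coefficients, and then to roots by Rouch\'e's theorem. We instead interpolate the cumulants linearly and follow the roots. A recurrence among the derivatives of the polynomial at a root bounds their velocities uniformly in $d$. The outcome, Proposition \ref{pert}, is a counterpart in finite degree of the superconvergence theorem of Bercovici and Voiculescu \cite{BV}. We combine it with a bound for cumulants by absolute moments, also uniform in $d$. The plan of truncating at a fixed level and bounding the remainder of the $R$-transform by third moments is the one used in the free case in \cite{MS}. The truncation of polynomials by means of interlacing is as in Fujie \cite{Fuj}. We have not tried to optimize the absolute constants.

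Section 2 collects the facts we need from finite free probability. Theorems \ref{main} and \ref{local} are proved in Section 3, and Theorem \ref{sharp} in Section 4.

\section{Preliminaries}

More details on this material can be found in \cite{AP18,Mar,MSS}. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\subsection{Finite free convolution}
Let $(d)_i=d(d-1)\cdots(d-i+1)$, and let $\partial=\frac1d\frac{\dd}{\dd x}$. To a monic polynomial $p(x)=\sum_{i=0}^d(-1)^ia_ix^{d-i}$, not necessarily real-rooted, we associate
\begin{equation}\label{hat}
\widehat p(s)=\sum_{i=0}^d\frac{(-d)^ia_i}{(d)_i}\,s^i,
\end{equation}
so that $p=\widehat p(\partial)x^d$. The finite free convolution is $p\boxplus_d f=\widehat p(\partial)\widehat f(\partial)x^d$. It maps $\Pd\times\Pd$ into $\Pd$ \cite{Wal}.

\begin{defi}[\cite{AP18}]
The finite free cumulants $\kappa_1(p),\dots,\kappa_d(p)$ are given by
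$$\log\widehat p(s)\equiv-d\sum_{j=1}^d\frac{\kappa_j(p)}{j}s^j \pmod{s^{d+1}}.$$
We put $\kappa_j(p)=0$ for $j>d$.
\end{defi}

Thus $\kappa_j(p)$ depends only on $d$ and $a_1,\dots,a_j$. Every sequence $\kappa_1,\dots,\kappa_d$ belongs to exactly one monic polynomial of degree $d$, namely
\begin{equation}\label{expform}
p=\exp\Big(-d\sum_{j=1}^d\frac{\kappa_j}{j}\partial^j\Big)x^d.
\end{equation}
Cumulants are additive under $\boxplus_d$ and satisfy $\kappa_j(D_\lambda p)=\lambda^j\kappa_j(p)$. A translation of the roots changes only $\kappa_1$. The polynomial $h$ has simple real roots, $\kappa_2(h)=1$, and all its other cumulants vanish.

\subsection{Moments and cumulants}\label{sec:mc}
For $p\in\Pd$ let $\mu_p=\frac1d\sum_i\delta_{\lambda_i(p)}$, and let $m_j(p)$ be the $j$-th moment of $\mu_p$. Then
$$\kappa_1=m_1,\qquad \kappa_2=\frac{d}{d-1}(m_2-m_1^2),\qquad \kappa_3=\frac{d^2\,(m_3-3m_1m_2+2m_1^3)}{(d-1)(d-2)},$$
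the last formula for $d\ge3$. In particular, \eqref{hyp} gives $\Lambda_2=(d-1)/d\le1$, and a standardized $p$ satisfies $\beta_3(p)\le\|p\|\le\sqrt d$.

In Section 4 we use the following facts from \cite[Sections 4 and 5]{AP18}. For $j\le d$, the cumulant $\kappa_j$ is a polynomial in $m_1,\dots,m_j$, and $m_j$ is a polynomial in $\kappa_1,\dots,\kappa_j$. Both are homogeneous of degree $j$ when the $i$-th variable has weight $i$, and the coefficient of $m_j$ in $\kappa_j$ is $d^j/(d)_j$. For fixed $j$ and $d\to\infty$, the coefficients of both polynomials converge to those of the moment-cumulant formulas of free probability.

Consequently, if along a sequence with $d\to\infty$ each $\kappa_j(p)$ tends to the $j$-th free cumulant of a compactly supported law $\nu$, then $\mu_p\to\nu$ weakly. For instance, $\mu_h$ tends to the semicircle law $\omega$, with density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$.

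\subsection{L\'evy and Wasserstein distances}\label{sec:dist}
For laws $\mu,\nu$ with distribution functions $F,G$, the Kolmogorov distance is $d_K(\mu,\nu)=\sup|F-G|$. The L\'evy distance $d_L(\mu,\nu)$ is the infimum of the $\varepsilon>0$ such that $F(x-\varepsilon)-\varepsilon\le G(x)\le F(x+\varepsilon)+\varepsilon$ for all $x$. For $p,f\in\Pd$ we write $L(p,f)=d_L(\mu_p,\mu_f)$. The Wasserstein distances between $\mu_p$ and $\mu_f$ are
$$W_r(p,f)=\Big(\frac1d\sum_{i=1}^d|\lambda_i(p)-\lambda_i(f)|^r\Big)^{1/r},\qquad W_\infty(p,f)=\max_i|\lambda_i(p)-\lambda_i(f)|.$$
One has $d_L\le d_K\le 1$ and $L\le W_\infty$. Since the distribution functions of $\mu_p$ and $\mu_f$ take values in $\frac1d\mathbb Z$,
\begin{equation}\label{LW}
L(p,f)=W_\infty(p,f)\qquad\text{whenever } L(p,f)<1/d.
\end{equation}

Write $p\preccurlyeq\tilde p$ if $\lambda_1(\tilde p)\ge\lambda_1(p)\ge\lambda_2(\tilde p)\ge\dots\ge\lambda_d(\tilde p)\ge\lambda_d(p)$. Convolution preserves this relation: if $p,\tilde p,f\in\Pd$ and $p\preccurlyeq\tilde p$, then $p\boxplus_df\preccurlyeq\tilde p\boxplus_df$ \cite[Proposition 2.11]{MMP}. We need the following consequence, whose first part is contained in \cite[Theorem 1.2]{Fuj}.

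\begin{lem}\label{move}
Let $p,\tilde p,f\in\Pd$, where $\tilde p$ is obtained from $p$ by moving one root a distance $\delta$. Then
$$d_K(\mu_{p\boxplus_df},\mu_{\tilde p\boxplus_df})\le\frac1d,\qquad W_1(p\boxplus_df,\tilde p\boxplus_df)=\frac\delta d.$$
\end{lem}

\begin{proof}
We may assume that the root moves to the right. Then $p\preccurlyeq\tilde p$, so $p\boxplus_df\preccurlyeq\tilde p\boxplus_df$. This gives the first claim. It also shows that $W_1$ equals the difference of the means, which is $\delta/d$ by the additivity of $\kappa_1$.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{local}}

We start with two lemmas. The first bounds the cumulants in terms of the roots, and the second bounds the roots in terms of the cumulants.

The first relies on Walsh's coincidence theorem \cite{Wal}: if $\Phi(z_1,\dots,z_d)$ is symmetric and affine in each variable, and $z_1,\dots,z_d$ lie in a closed disc, then $\Phi(z_1,\dots,z_d)=\Phi(\zeta,\dots,\zeta)$ for some $\zeta$ in that disc.

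\begin{lem}\label{cum}
For every $p\in\Pd$ and $1\le j\le d$ we have $|\kappa_j(p)|\le20^j\beta_j(p)$.
\end{lem}

\begin{proof}
Let $M=\beta_j(p)^{1/j}$, which we may assume positive. Then $|m_k(p)|\le M^k$ for $k\le j$. Define
$$g(t)=\exp\Big(-d\sum_{k=1}^j\frac{m_k(p)}{k}t^k\Big)=\sum_{k\ge0}g_kt^k,\qquad f(x)=\sum_{k=0}^dg_kx^{d-k}.$$
We have $t^dp(1/t)=\exp(-d\sum_{k\ge1}m_k(p)t^k/k)$ as power series. Hence $f$ and $p$ share the coefficients $a_1,\dots,a_j$, and $\kappa_j(f)=\kappa_j(p)$.

We first locate the complex roots of $f$. Let $|t|\le1/(5M)$. Then
$$|g(t)|\ge\exp\Big(-d\sum_{k\ge1}\frac{5^{-k}}k\Big)=\Big(\frac45\Big)^d.$$
The series $g$ is dominated coefficientwise by $(1-Mt)^{-d}$, so
$$\Big|\sum_{k>d}g_kt^k\Big|\le\sum_{k>d}\binom{d+k-1}{k}5^{-k}\le\Big(\frac25\Big)^{d+1}\sum_{k\ge0}\binom{d+k-1}{k}2^{-k}=\frac25\Big(\frac45\Big)^d.$$
Therefore $\sum_{k\le d}g_kt^k\ne0$. This shows that all roots of $f$ have modulus at most $5M$.

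Now let $|s|\le1/(20M)$. By \eqref{hat}, $\widehat f(s)$ is a symmetric function of the roots of $f$, affine in each of them. The coincidence theorem gives $\zeta$ with $|\zeta|\le5M$ such that
$$\widehat f(s)=\sum_{i=0}^d\frac{z^i}{i!},\qquad z=-ds\zeta,\qquad |z|\le \frac d4.$$
Since $e^{5/4}<4$, we have $\sum_{i>d}|z|^i/i!\le4^{-d-1}e^d<e^{-d/4}\le|e^z|$. Hence $\widehat f(s)\neq0$.

We can therefore write $\widehat f(s)=\prod_{l=1}^d(1-\zeta_ls)$ with $|\zeta_l|\le20M$, where some $\zeta_l$ may be zero. Taking logarithms gives $\kappa_j(f)=\frac1d\sum_l\zeta_l^j$, and the bound follows.
\end{proof}

The case $m=0$ of \eqref{ode} below is the classical differential equation of Appell polynomials \cite{She}.

\begin{lem}\label{odelem}
Let $f$ be a monic polynomial of degree $d$ with cumulants $\kappa_j$. For every $m\ge0$,
\begin{equation}\label{ode}
x\,\partial^{m+1}f=\Big(1-\frac md\Big)\partial^mf+\sum_{j=1}^d\kappa_j\,\partial^{m+j}f.
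\end{equation}
Moreover, for every $R>0$, each complex root $x$ of $f$ satisfies
\begin{equation}\label{rootbound}
|x|\le \frac1R+\sum_{j=1}^d|\kappa_j|R^{j-1}.
\end{equation}
In particular $\|h\|\le2$.
\end{lem}

\begin{proof}
Let $E(s)=\exp(-d\sum_j\kappa_js^j/j)$. As operators on polynomials,
$$E(\partial)\,x=x\,E(\partial)+\frac1dE'(\partial)=\Big(x-\sum_j\kappa_j\partial^{j-1}\Big)E(\partial).$$
Applying this to $x^{d-1}=\partial x^d$ and using \eqref{expform} gives $f=x\,\partial f-\sum_j\kappa_j\partial^jf$. Applying $\partial^m$ then gives \eqref{ode}.

Let $x$ be a root and $v_m=\partial^mf(x)$. Then $v_0=0$, $v_d\ne0$, and $v_m=0$ for $m>d$. Choose $m\in\{0,\dots,d-1\}$ maximizing $R^{-m}|v_{m+1}|$. Then $v_{m+1}\neq0$, $|v_m|\le R^{-1}|v_{m+1}|$ and $|v_{m+j}|\le R^{j-1}|v_{m+1}|$. Dividing \eqref{ode} by $v_{m+1}$ yields \eqref{rootbound}. For $h$, take $R=1$.
\end{proof}

The next proposition is the core of the argument. Note that real-rootedness is part of its conclusion. Put
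$$\theta(f)=\sum_{j=3}^d4^j|\kappa_j(f)|.$$

\begin{prop}\label{pert}
Let $f$ be a monic polynomial of degree $d\geq 2$ with real coefficients, such that $\kappa_1=0$, $\kappa_2=1$ and $\theta=\theta(f)\le1$. Then $f$ has $d$ simple real roots, and for all $i\ne l$,
\begin{align}
|\lambda_i(f)-h_i|&\le\frac{\theta}{12},\label{pa}\\
\left|\frac{\lambda_i(f)-\lambda_l(f)}{h_i-h_l}-1\right|&\le\frac\theta5,\label{pb}\\
\left|\lambda_i(f)-h_i-\frac{\kappa_3}{3}\Big(h_i^2-\frac{d-1}d\Big)\right|&\le|\kappa_3|\,\theta+\sum_{j\ge4}4^{j-2}|\kappa_j|.\label{pc}
\end{align}
\end{prop}

\begin{proof}
For $0\le t\le1$ let $f_t$ be the monic polynomial with cumulants $0,1,t\kappa_3,\dots,t\kappa_d$. It has real coefficients, and $f_0=h$, $f_1=f$.

\emph{Derivatives at a root.} Let $x$ be a complex root of $f_t$, and put $v_m=\partial^mf_t(x)$. By \eqref{rootbound} with $R=1$ we have $|x|\le3$. For $0\le m\le d-1$, equation \eqref{ode} reads
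\begin{equation}\label{rec}
v_{m+2}=xv_{m+1}-\Big(1-\frac md\Big)v_m-t\sum_{j\ge3}\kappa_jv_{m+j}.
\end{equation}
Let $V=\max_{m\ge0}4^{1-m}|v_m|$. This number is finite and positive, because $v_d\ne0$ and $v_m=0$ for $m>d$. By \eqref{rec},
\begin{equation}\label{contr}
4^{-m-1}|v_{m+2}|\le\Big(\frac34+\frac1{16}+\frac\theta{16}\Big)V\le\frac78V.
\end{equation}
So the maximum is not attained at an index $m\ge2$. As $v_0=0$, it follows that $V=|v_1|$. Hence $x$ is a simple root, and the ratios $u_m(x)=v_m/v_1$ satisfy
\begin{equation}\label{ubound}
|u_m(x)|\le4^{m-1}\qquad(m\ge0).
\end{equation}
They also satisfy \eqref{rec}, with $u_0=0$ and $u_1=1$.

\emph{Motion of the roots.} Since the roots of $f_t$ are simple for all $t\in[0,1]$, they form $d$ smooth branches $x_i(t)$ which never meet, with $x_i(0)=h_i$. The conjugate $\overline{x_i(t)}$ is a branch with the same initial value, so $x_i(t)$ is real. Thus $x_i(t)=\lambda_i(f_t)$.

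By \eqref{expform}, the derivative of $f_t$ with respect to $t$ is $-d\sum_{j\ge3}\frac{\kappa_j}{j}\partial^jf_t$. Its derivative with respect to $x$ is $d\,\partial f_t$. Differentiating $f_t(x_i(t))=0$, we obtain
\begin{equation}\label{vel}
\dot x_i=\sum_{j\ge3}\frac{\kappa_j}{j}\,u_j(x_i).
\end{equation}
By \eqref{ubound}, $|\dot x_i|\le\theta/12$. Hence $|x_i(t)-h_i|\le\theta/12$ for all $t$, which proves \eqref{pa}.

\emph{Gaps.} Fix $t$, and put $\Delta_m=u_m(x_i)-u_m(x_l)$ and $U=\max_m4^{1-m}|\Delta_m|$. Then $\Delta_0=\Delta_1=0$, and
$$\Delta_{m+2}=x_i\Delta_{m+1}-\Big(1-\frac md\Big)\Delta_m-t\sum_{j\ge3}\kappa_j\Delta_{m+j}+(x_i-x_l)\,u_{m+1}(x_l).$$
Estimating as in \eqref{contr}, and using \eqref{ubound} for the last term, we get $U\le\frac78U+\frac14|x_i-x_l|$. So $U\le2|x_i-x_l|$, and \eqref{vel} gives
$$|\dot x_i-\dot x_l|\le\frac{\theta}{12}U\le\frac\theta6|x_i-x_l|.$$
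The quotient in \eqref{pb} therefore lies between $e^{-\theta/6}$ and $e^{\theta/6}$. This proves \eqref{pb}.

\emph{The first correction.} The cases $m=0$ and $m=1$ of \eqref{rec} give
$$|u_2(x_i)-x_i|\le\frac\theta4,\qquad \Big|u_3(x_i)-x_iu_2(x_i)+\frac{d-1}d\Big|\le\theta.$$
Also $|x_i|\le 3$ and $|x_i^2-h_i^2|\le5\theta/12$. Hence $|u_3(x_i)-h_i^2+\frac{d-1}d|\le3\theta$. We insert this in the term $j=3$ of \eqref{vel}, bound the other terms by \eqref{ubound}, and integrate over $t$. This gives \eqref{pc}.
\end{proof}

We can now prove the first two theorems.

\begin{proof}[Proof of Theorem \ref{local}]
Take $c=1/(2\cdot80^3)$. By additivity and Lemma \ref{cum}, we have $|\kappa_j(q)|\le20^j\Lambda_j$. For $j\ge k\geq 2$ we have $\Lambda_j\le c^{j-k}\Lambda_k$. As $80c\le1/2$, it follows that
\begin{equation}\label{tail}
\sum_{j\ge k}4^j|\kappa_j(q)|\le2\cdot80^k\Lambda_k\qquad(k\ge3).
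\end{equation}
In particular $\theta(q)\le\Lambda_3/c\le\Lambda_2\le1$. So Proposition \ref{pert} applies, and it gives the simplicity of the roots and the first two estimates.

By \eqref{tail}, the right side of \eqref{pc} is at most $C(\Lambda_3^2+\Lambda_4)$. The Cauchy--Schwarz inequality gives $\Lambda_3^2\le\Lambda_2\Lambda_4\le\Lambda_4$, and \eqref{edge} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\eta=\sum_k\mu_{p_k}$, so that $\Lambda_r=\int|x|^r\dd\eta$ and $\int x^2\dd\eta\le1$. Put
$$a=\frac1{320},\qquad \Lambda=\int\min(x^2,|x|^3)\,\dd\eta\le\Lambda_3.$$
For $|x|>a$ we have $\min(x^2,|x|^3)\ge ax^2$. Therefore
\begin{equation}\label{markov}
\int_{|x|>a}|x|^s\,\dd\eta\le a^{s-3}\Lambda\qquad(s=0,1,2).
\end{equation}

\emph{Truncation.} For $b\ge a$, let $p_k^{[b]}$ be obtained from $p_k$ by moving each root outside $[-b,b]$ to the nearest endpoint. Let $q^{[b]}=p_1^{[b]}\boxplus_d\cdots\boxplus_dp_n^{[b]}$. Moving one root at a time, Lemma \ref{move} gives
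\begin{equation}\label{trunc}
d_K(\mu_q,\mu_{q^{[b]}})\le\eta(|x|>b),\qquad |\kappa_1(q^{[b]})|\le W_1(q,q^{[b]})\le\int_{|x|>b}|x|\,\dd\eta.
\end{equation}
Lemma \ref{cum} gives
\begin{equation}\label{trunccum}
|\kappa_j(q^{[b]})|\le20^j\int\min(|x|,b)^j\,\dd\eta.
\end{equation}
In particular $|\kappa_1(q^{[b]})|\le1/b$, and $|\kappa_j(q^{[b]})|\le20^jb^{j-2}$ for $j\ge2$. Taking $R=1/(40b)$ in \eqref{rootbound}, we find
\begin{equation}\label{norm}
\|q^{[b]}\|\le40b+\frac{21}b\le Kb\qquad(b\ge a),
\end{equation}
where $K=40+21/a^2$.

\emph{The truncated convolution.} We claim that
\begin{equation}\label{claim}
W_\infty(q^{[a]},h)\le C\Lambda.
\end{equation}
Let $\varepsilon_0=1/(2\cdot160^3)$. By \eqref{norm} the left side is at most $Ka+2$, so we may assume $\Lambda\le\varepsilon_0$.

Let $X$ be a centered random variable, and let $Y$ be its nearest point in $[-a,a]$. Then
$$\operatorname{Var}X-\operatorname{Var}Y=\mathbb E(X^2-Y^2)+\big(\mathbb E(X-Y)\big)^2,$$
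which lies between $0$ and $2\,\mathbb E[X^2\mathbf 1_{|X|>a}]$. We apply this to each $\mu_{p_k}$. Using $d/(d-1)\le2$ and \eqref{markov}, we see that $\sigma=\kappa_2(q^{[a]})^{1/2}$ satisfies
$$0\le1-\sigma\le1-\sigma^2\le4\Lambda/a\le1/2.$$

Let $f\in\Pd$ have the roots $(\lambda_i(q^{[a]})-\kappa_1(q^{[a]}))/\sigma$. It is standardized. By \eqref{trunccum} and $\sigma\geq 1/2$,
$$\theta(f)\le\sum_{j\ge3}160^ja^{j-3}\int\min(|x|,a)^3\,\dd\eta\le\frac{\Lambda}{\varepsilon_0}\le1.$$
Hence $W_\infty(f,h)\le C\Lambda$ by \eqref{pa}. Finally,
$$W_\infty(q^{[a]},h)\le|\kappa_1(q^{[a]})|+\sigma W_\infty(f,h)+(1-\sigma)\|h\|,$$
and the first term is at most $\Lambda/a^2$ by \eqref{trunc} and \eqref{markov}. This proves \eqref{claim}.

\emph{The L\'evy distance.} By \eqref{markov}, \eqref{trunc} and \eqref{claim},
\begin{equation}\label{lind}
L(q,h)\le d_K(\mu_q,\mu_{q^{[a]}})+W_\infty(q^{[a]},h)\le C\Lambda\le C\Lambda_3.
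\end{equation}

\emph{The Wasserstein distances.} By \eqref{trunc} and \eqref{norm}, $\mu_q(|x|>Kb)\le2\eta(|x|>b)$ for every $b\ge a$. Writing $I=\int_{|x|>a}|x|^r\dd\eta$, we deduce that
$$\int_{|x|>Ka}|x|^r\dd\mu_q=K^r\Big(a^r\mu_q(|x|>Ka)+\int_a^\infty rb^{r-1}\mu_q(|x|>Kb)\,\dd b\Big)\le2K^rI.$$

Let $\delta_i=|\lambda_i(q)-\lambda_i(q^{[a]})|$, and recall that $\|q^{[a]}\|\le Ka$. If $|\lambda_i(q)|\le Ka$, then $\delta_i^r\le(2Ka)^{r-1}\delta_i$. Otherwise $\delta_i\le2|\lambda_i(q)|$. By \eqref{trunc} we also have $a^{r-1}W_1(q,q^{[a]})\le I$. Therefore
$$W_r(q,q^{[a]})^r\le(2K)^{r-1}I+2(2K)^rI\le3(2K)^ra^{-2}\Lambda_{r+2},$$
and so $W_r(q,q^{[a]})\le6Ka^{-2}\Lambda_{r+2}^{1/r}$.

The measure $x^2\dd\eta$ has mass at most $1$, so H\"older's inequality gives $\Lambda_3\le\Lambda_{r+2}^{1/r}$. Together with \eqref{claim}, this proves $W_r(q,h)\le C\Lambda_{r+2}^{1/r}$, with $C$ independent of $r$. Since $\Lambda_{r+2}^{1/r}\le\max_k\|p_k\|$, the bound for $W_\infty$ follows on letting $r\to\infty$.

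The statements about $q_n$ are the case $p_k=D_{1/\sqrt n}\,p$.
\end{proof}

\begin{rem}
The bound $L(q,h)\le C\Lambda$ in \eqref{lind} shows that the central limit theorem holds under \eqref{hyp} and Lindeberg's condition, however the degree varies with $n$.
\end{rem}

\begin{rem}
Let $p\in\Pd$ be standardized and let $n\ge\|p\|^2/c^2$. If $k\geq4$ and $\kappa_3(p)=\dots=\kappa_{k-1}(p)=0$, then \eqref{pa} and \eqref{tail} give
$$L(q_n,h)\le W_\infty(q_n,h)\le80^k\beta_k(p)\,n^{1-k/2}.$$
For $k=4$, this is a version, uniform in the degree, of the rate $1/n$ noted in \cite{AP23}.
\end{rem}

\section{Proof of Theorem \ref{sharp}}

The lower bounds come from the exact behavior of the distance when $p$ is fixed and $n\to\infty$.

\begin{prop}\label{limit}
Let $d\ge3$ and let $p\in\Pd$ be standardized. Then
$$\lim_{n\to\infty}\sqrt n\,L(q_n,h)=\frac{|\kappa_3(p)|}{3}\max_i\Big|h_i^2-\frac{d-1}d\Big|.$$
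\end{prop}

\begin{proof}
Here $\kappa_3(q_n)=\kappa_3(p)/\sqrt n$ and $\Lambda_4=m_4(p)/n$. So \eqref{edge} gives the statement with $W_\infty$ in place of $L$. By \eqref{LW}, the two distances agree for large $n$.
\end{proof}

For the asymptotic upper bound we must also treat $n$ comparable to $d$. The limits in that range are freely infinitely divisible laws. We recall from \cite[Lecture 13]{NS} that for each compactly supported probability measure $\rho$ on $\mathbb R$ there is a compactly supported law $\nu_\rho$ with mean $0$ whose $j$-th free cumulant is $\int u^{j-2}\dd\rho(u)$ for $j\ge2$. Equivalently, its Cauchy transform $G(z)=\int(z-y)^{-1}\dd\nu_\rho(y)$ satisfies
\begin{equation}\label{fid}
z=w+\int\frac{\dd\rho(u)}{w-u},\qquad w=\frac1{G(z)},
\end{equation}
for large $z$. Since $1/G$ maps the upper half-plane $\mathbb C^+$ into itself, \eqref{fid} holds on all of $\mathbb C^+$. Note that $\nu_{\delta_0}=\omega$.

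\begin{lem}\label{free}
If $\ell>0$ and $\rho$ is a probability measure on $[-\ell,\ell]$, then $d_L(\nu_\rho,\omega)\le\ell$.
\end{lem}

\begin{proof}
Suppose first that $\ell\ge1/2$. Let $F$ and $S$ be the distribution functions of $\nu_\rho$ and $\omega$. We check that $F(x)\le S(x+\frac12)+\frac12$ for all $x$. This is trivial for $x\ge-\frac12$. Since $\nu_\rho$ has mean $0$ and variance $1$, Cantelli's inequality gives $F(x)\le1/(1+x^2)$ for $x<0$. This settles the case $x\le-1$. For $-1<x<-\frac12$ it gives
$$F(x)\le\frac45<1-\frac1{2\pi}\le S\Big(x+\frac12\Big)+\frac12,$$
because the density of $\omega$ is at most $1/\pi$. By reflection we also have $F(x)\ge S(x-\frac12)-\frac12$. Hence $d_L(\nu_\rho,\omega)\le\frac12\le\ell$.

Now let $\ell<1/2$. For $0\le t\le1$, let $\nu_t$ be the law associated with the image of $\rho$ under $u\mapsto tu$, and let $G_t$ be its Cauchy transform. Fix $z\in\mathbb C^+$ and put $w=1/G_t(z)$. Taking imaginary parts in \eqref{fid} gives
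\begin{equation}\label{im}
\int\frac{\dd\rho(u)}{|w-tu|^2}<1.
\end{equation}
So $|w-tu|>1$ for some $u\in[-\ell,\ell]$. It follows that $|w|>1-\ell>\ell$ and $|G_t(z)|<2<1/\ell$.

The moments of $\nu_t$ are polynomials in $t$, so $G_t(z)$ is continuous in $t$. It is then smooth in $t$ by the implicit function theorem, since \eqref{im} shows that $1-\int(w-tu)^{-2}\dd\rho(u)\ne0$.

For $|s|<1/\ell$ let $R_t(s)=\int\frac{s}{1-tus}\dd\rho(u)$. Then \eqref{fid} reads $z=1/G_t+R_t(G_t)$. With principal logarithms,
$$U_t(z):=\int\log(z-y)\,\dd\nu_t(y)=zG_t(z)-1-\log G_t(z)-\int_0^{G_t(z)}R_t(s)\,\dd s.$$
Indeed, both sides have derivative $G_t(z)$ in $z$, and their difference tends to $0$ as $z\to i\infty$. When we differentiate in $t$, the terms containing the derivative of $G_t$ cancel. What remains is
$$\frac{\dd}{\dd t}U_t(z)=-\int_0^{G_t(z)}\int\frac{u\,\dd\rho(u)}{(1/s-tu)^2}\,\dd s.$$

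On the segment from $0$ to $G_t(z)$ we have $1/s=\gamma w$ with $\gamma\ge1$. Also $|\gamma w-tu|\ge|w-tu|$, because $|w|\ge|tu|$. By \eqref{im}, the derivative above has modulus at most $\ell|G_t(z)|\le2\ell$. Therefore $|U_1-U_0|\le2\ell$ on $\mathbb C^+$.

If $x$ is not an atom of $\nu_t$, then $\operatorname{Im}U_t(x+i\varepsilon)\to\pi\nu_t((x,\infty))$ as $\varepsilon\downarrow0$. We conclude that $d_L(\nu_\rho,\omega)\le d_K(\nu_\rho,\omega)\le2\ell/\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Since $\beta_3(p)\le\sqrt d$ for standardized $p$, Theorem \ref{main} gives $C_d^*\le C\sqrt d$.

\emph{Lower bounds.} The polynomial
$$p_*(x)=\Big(x-\frac{d-1}{\sqrt d}\Big)\Big(x+\frac1{\sqrt d}\Big)^{d-1}$$
is standardized and has $\kappa_3(p_*)=\sqrt d$. By Proposition \ref{limit},
$$C_d^*\ge\frac{\sqrt d}3\Big(h_1^2-\frac{d-1}d\Big).$$
Newton's identities give $m_2(h)=(d-1)/d$ and $m_4(h)=(d-1)(2d-3)/d^2$. Hence $h_1^2\ge m_4(h)/m_2(h)=(2d-3)/d$, and $C_d^*\ge\sqrt d\,(d-2)/(3d)\ge\sqrt d/9$. Moreover $h_1\to2$ as $d\to\infty$, because $\mu_h\to\omega$ and $\|h\|\le2$. So $\liminf C_d^*/\sqrt d\ge1$.

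\emph{The asymptotic upper bound.} Consider any sequence of triples $(d,n,p)$ with $d\to\infty$ and $p\in\Pd$ standardized. Put $\ell_d=\sqrt{d/n}$ and $\tilde p=D_{1/\sqrt n}\,p$, so that $\|\tilde p\|\le\ell_d$. We must show that
\begin{equation}\label{goal}
\limsup L(q_n,h)/\ell_d\le1.
\end{equation}
Passing to subsequences, we may assume that $\ell_d\to\ell\in[0,\infty]$. If $\ell=\infty$, then \eqref{goal} holds because $L\le1$.

Suppose $\ell=0$. Then Theorem \ref{local} applies for large $d$. We have $\Lambda_4\le\ell_d^2$. Also $|m_3(p)|\le\sqrt d\,(d-1)/d$, so $|\kappa_3(q_n)|\le\ell_d\,d/(d-2)$. Since $|h_i^2-\frac{d-1}d|\le3+\frac1d$, estimate \eqref{edge} gives
$$L(q_n,h)\le W_\infty(q_n,h)\le\Big(1+\frac1{3d}\Big)\frac d{d-2}\,\ell_d+C\ell_d^2.$$
This implies \eqref{goal}.

Suppose finally that $0<\ell<\infty$, so that $n\to\infty$. The measure $\dd\rho_d(u)=nu^2\dd\mu_{\tilde p}(u)$ has mass $(d-1)/d$ and is supported in $[-\ell_d,\ell_d]$. Along a further subsequence it converges weakly to a probability measure $\rho$ on $[-\ell,\ell]$. We have $m_1(\tilde p)=0$, and $nm_j(\tilde p)\to\int u^{j-2}\dd\rho$ for each $j\ge2$.

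Thus any fixed product of two or more moments of $\tilde p$ is $O(n^{-2})$. By Section \ref{sec:mc},
$$\kappa_j(q_n)=n\kappa_j(\tilde p)=\frac{d^j}{(d)_j}\,nm_j(\tilde p)+O(n^{-1})\longrightarrow\int u^{j-2}\dd\rho(u)$$
for each fixed $j\ge2$. Hence $\mu_{q_n}\to\nu_\rho$ weakly. As $\mu_h\to\omega$, we get $L(q_n,h)\to d_L(\nu_\rho,\omega)$, which is at most $\ell$ by Lemma \ref{free}. This proves \eqref{goal}.
\end{proof}

\begin{rem}
The polynomial $p_*$ also shows that each bound in Theorem \ref{main} is sharp, up to an absolute factor, in every degree $d\ge3$. For $p_k=D_{1/\sqrt n}\,p_*$, all the right sides are at most $C\sqrt{d/n}$. We have seen that $\lim\sqrt n\,L(q_n,h)\ge\sqrt d/9$. In addition $W_r\ge W_1$, and \eqref{edge} gives
$$\lim_{n\to\infty}\sqrt n\,W_1(q_n,h)=\frac{\sqrt d}{3}\int|x^2-m_2(h)|\,\dd\mu_h\ge\frac{\sqrt d}{12}\big(m_4(h)-m_2(h)^2\big)\ge\frac{\sqrt d}{54}.$$
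\end{rem}

We close with the passage to free probability discussed at the end of \cite{AP23}. Let $\mu_1,\dots,\mu_n$ be centered, compactly supported laws whose variances add up to $1$. Approximate them weakly by root distributions of polynomials that satisfy \eqref{hyp} and have uniformly bounded roots. Then $\mu_q$ tends to $\mu=\mu_1\boxplus\cdots\boxplus\mu_n$ as $d\to\infty$ \cite[Corollary 5.5]{AP18}. The distances $W_r$ are weakly lower semicontinuous, and $d_K(\cdot,\omega)\le(1+1/\pi)\,d_L(\cdot,\omega)$. So Theorem \ref{main} gives, for $1\le r<\infty$,
$$d_K(\mu,\omega)\le C\sum_k\int|x|^3\dd\mu_k,\qquad W_r(\mu,\omega)\le C\Big(\sum_k\int|x|^{r+2}\dd\mu_k\Big)^{1/r}.$$
The first inequality is the compactly supported case of the theorem of Maejima and Sakuma \cite[Theorem 1.2]{MS}, which is thus a limiting case of Theorem \ref{main}.

\end{document}
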